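\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\B}{\mathbb B}
\newcommand{\Lin}{\mathcal L}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\Sol}{\mathcal{SE}}
\newcommand{\SVE}{({\tt SVE})}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\inte}{int}
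\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diam}{diam}

\title[Stable solvability of strong vector equilibrium problems]
{Sharp solutions and the distance to unsolvability for strong vector equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper characterizes stable solvability for a broad class of strong vector equilibrium problems in arbitrary Banach spaces. The dual of the ordering cone is assumed to contain two independent functionals. The bifunction vanishes on the diagonal, is cone upper semicontinuous in its first variable, and obeys a structural condition. That condition holds for monotone bifunctions, for vector variational inequalities with any continuous operator, and for ${\rm C}^1$ bifunctions on convex sets. Perturbations have the form $A(x)(z-x)$, with $A$ continuous and measured in the uniform norm.

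It is proved that, for every $\rho>0$, a single perturbation of size at most $\rho$ removes all the solutions that are not sharp with modulus $\rho$, and creates no new one. The distance to unsolvability is therefore the supremum of the sharpness moduli. In the three classes above, stable existence alone forces a local linear error bound. In the third, it also forces a local form of a sufficient condition due to Uderzo. The main tool is that the sum of a closed-graph monotone operator and a continuous mapping acquires a zero-dimensional set of zeros after a suitable small continuous perturbation.
\end{abstract}

\maketitle

\section{Introduction}

Vector equilibrium problems give a common language to vector optimization, vector variational inequalities and related models. Their data are two real Banach spaces $\X$ and $\Y$, a closed convex cone $C\subseteq\Y$, a closed set $K\subseteq\X$ with at least two points, and a bifunction $f:K\times K\longrightarrow\Y$. The strong problem is to
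$$
 \hbox{find $\bar x\in K$ such that } f(\bar x,z)\in C,\quad\forall z\in K. \leqno\SVE
$$
Its solution set is written $\Sol(f)$. Two assumptions are in force, unless the contrary is said.
\begin{itemize}
\item[(A1)] $f(x,x)=0$ for all $x\in K$, and $f(\cdot,z)$ is $C$-u.s.c. for all $z\in K$.
\item[(A2)] The cone $C^+=\{q\in\Y^*:\ \la q,y\ra\ge0,\ \forall y\in C\}$ contains two linearly independent functionals.
\end{itemize}
The diagonal condition is that of Blum and Oettli \cite{BluOet}. Assumption (A2) leaves out scalar problems. It holds for every pointed cone when $\dim\Y\ge2$.

Existence theorems for vector equilibria are traditionally drawn from intersection and fixed point principles (see \cite{AnOeSc} and the references in \cite{Ud23}). A variational route was opened by Uderzo \cite{Ud23}, on the basis of \cite{Ud19} and without the diagonal condition. He bounds from below the slope of the merit function
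$$
 \nu_f(x)=\sup_{z\in K}\dist(f(x,z),C)
$$
and obtains \emph{enhanced} solvability, that is, a solution together with a linear error bound in terms of $\nu_f$. His examples show that the conditions he finds are not necessary, either for existence or for the error bound. Sufficient conditions for strong solutions to persist under perturbation appear in \cite{Ud21,Ud24}. Example 1 of \cite{Ud21} is a one-parameter family in which each solution is either destroyed by arbitrarily small changes of the parameter or does not move at all.

The purpose of the present paper is to find what is both necessary and sufficient for solvability to withstand small errors in the data. For a continuous $A:K\longrightarrow\Lin(\X,\Y)$, put
$$
 f_A(x,z)=f(x,z)+A(x)(z-x),\qquad \|A\|_\infty=\sup_{x\in K}\|A(x)\|.
$$
These perturbations preserve (A1) and $C$-convexity in $z$, and they turn variational inequalities into variational inequalities. The \emph{distance to unsolvability} is
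$$
 \rad(f)=\inf\{\|A\|_\infty:\ A \hbox{ continuous},\ \Sol(f_A)=\varnothing\},
$$
and the problem is called \emph{stably solvable} if $\rad(f)>0$. There is one evident cause of stable solvability. For $\rho>0$, let
$$
 \Sigma_\rho(f)=\{x\in K:\ f(x,z)+\rho\|z-x\|\B\subseteq C,\ \forall z\in K\}
$$
be the set of \emph{sharp solutions with modulus $\rho$}. These points solve every perturbed problem with $\|A\|_\infty\le\rho$.

For scalar problems, Brouwer's theorem is a second cause. The main result, Theorem \ref{thm:main}, says that under (A1), (A2) and a structural condition on $f$ there is no second cause. For each $\rho>0$, some $A$ with $\|A\|_\infty\le\rho$ has $\Sol(f_A)=\Sigma_\rho(f)$. Hence, with $\sup\varnothing=0$,
\begin{equation}\label{eq:rad}
 \rad(f)=\sup\{\rho>0:\ \Sigma_\rho(f)\ne\varnothing\}.
\end{equation}
The structural condition holds for the \emph{standard} bifunctions of Definition \ref{def:standard}. These include monotone bifunctions, variational inequalities with arbitrary continuous operators, sums of the two, and ${\rm C}^1$ bifunctions on convex sets. No compactness, reflexivity or separability is needed. For standard bifunctions the following facts are also proved.
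\begin{itemize}
\item Stable solvability implies a local linear error bound, uniformly over nearby problems (Corollary \ref{cor:enh}). If $K$ is compact, there is an open dense set of perturbations for which solvability implies a global linear error bound (Corollary \ref{cor:gen}).
\item If $f$ is ${\rm C}^1$ and $K$ is convex, a local form of the differential condition of \cite{Ud23} is necessary for stable solvability. If $f$ is also $C$-convex in $z$, it is sufficient, and its best constant is $\rad(f)$ (Corollary \ref{cor:conv}).
\item In finite dimensions, with a pointed cone in $\R^m$, almost every constant perturbation leaves only sharp solutions, provided the operator part of $f$ is H\"older of exponent greater than $1/m$. This threshold is exact (Theorem \ref{thm:sard}).
\end{itemize}

The persistence of sharp minima is classical \cite{Pol,BurDen}. In linear programming, the stability radius of a given optimal vertex is known to be its sharpness constant (see \cite[Lemma 2.2]{Fri} and the references there). Sharpness also enters the stability theory of other kinds of vector equilibria \cite{Bed}. Formula \eqref{eq:rad} is in the tradition of the radius theorems of \cite{Ren,DoLeRo}, which concern conic linear systems and metric regularity at a reference point. The difficulty here is that removing one solution usually just moves it, whereas all the solutions must be removed at once.

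This is achieved through Theorem \ref{thm:zero}, which makes the solution set of one scalarized problem zero-dimensional. Generic uniqueness is known within the class of maximal monotone operators on a Hilbert space \cite{Wang}, and Sard-type theorems are known for semi-algebraic problems \cite{DrIoLe}. Those results do not cover nonmonotone continuous terms in general Banach spaces.

Section \ref{sec:2} introduces the structural condition and gathers auxiliary facts. Section \ref{sec:3} has four subsections, devoted to zero-dimensionality, to the main theorem, to its consequences for error bounds, and to constant perturbations. Section \ref{sec:4} comments on what remains open.

As for notation, $\B$ and $\B^*$ are closed unit balls, ${\rm B}(x,r)$ is a closed ball, and $|\cdot|$ is the Euclidean norm. The space $\Lin(\X,\Y)$ of bounded linear operators carries the operator norm, and $\Omega_\rho$ is its open ball of radius $\rho$ about $0$. Continuity and closedness refer to norm topologies unless weak${}^*$ is specified. The operator $u\mapsto\la b,u\ra y$ is written $b\otimes y$. The least Lipschitz constant of $\phi$ is $\Lip\phi$, and $\dist(x,\varnothing)=+\infty$. A set-valued mapping $M$ from a subset of $\X$ into $\X^*$, possibly with empty values, is monotone if $\la v-v',x-x'\ra\ge0$ for all $(x,v),(x',v')\in\gph M$.

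\section{Preliminary notions and tools}\label{sec:2}

A mapping $h:K\longrightarrow\Y$ is $C$-u.s.c. if, for all $x_0\in K$ and $\eps>0$, one has $h(x)\in h(x_0)+\eps\B-C$ for $x$ near $x_0$. In that case $q\circ h$ is upper semicontinuous for every $q\in C^+$. For convex $K$, the mapping $h$ is $C$-convex if all these functions $q\circ h$ are convex. A bifunction $g$ is $C$-monotone if $g(x,z)+g(z,x)\in-C$ for all $x,z\in K$.

\begin{remark}\label{rem:A}
Let
$$
 \A(x)=\{\Lambda\in\Lin(\X,\Y):\ f(x,z)+\Lambda(z-x)\in C,\ \forall z\in K\}.
$$
Then $x\in\Sol(f_A)$ iff $A(x)\in\A(x)$. A vector $y$ lies in $C$ iff $\la q,y\ra\ge0$ for all $q\in C^+$. So $\A$ has convex values and, by (A1), closed graph. By the Hahn--Banach theorem, $x\in\Sigma_\rho(f)$ iff $\Omega_\rho\subseteq\A(x)$. Consequently, $x$ is a sharp solution for $f_A$, with some modulus, iff $A(x)\in\inte\A(x)$.
\end{remark}

For $p\in C^+$, the diagonal subdifferential of the scalar bifunction $p\circ f$ (cf. \cite{HadKha}) is
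$$
 D_p(x)=\{v\in\X^*:\ \la v,z-x\ra\le\la p,f(x,z)\ra,\ \forall z\in K\},\qquad x\in K.
$$
Its graph is closed by (A1).

\begin{definition}
A mapping $D:K\rightrightarrows\X^*$ is \emph{monotone up to a continuous term} if each point of $K$ has a relatively open neighbourhood $U$ on which $D-t$ is monotone, for some continuous $t:U\longrightarrow\X^*$.
\end{definition}

\begin{definition}\label{def:standard}
The bifunction $f$ is \emph{standard} if
$$
 f(x,z)=g(x,z)+T(x)(z-x)+\omega(x,z),
$$
where $g$ and $\omega$ vanish on the diagonal, $g$ is $C$-monotone, $T:K\longrightarrow\Lin(\X,\Y)$ is continuous, and one of the following holds:
\begin{itemize}
\item[(a)] $\omega=0$;
\item[(b)] $K$ is convex, each $g(x,\cdot)$ is $C$-convex, and $\|\omega(x,z)\|=o(\|z-x\|)$ as $x,z\to x_0$, for every $x_0\in K$.
\end{itemize}
\end{definition}

Case (a) contains the search for ideal minimizers of a mapping $G$, where $f(x,z)=G(z)-G(x)$. Case (b) contains every $f$ that satisfies (A1) and is ${\rm C}^1$ near $K\times K$, with $K$ convex: take $g=0$ and $T(x)={\rm D}_zf(x,x)$. If $f$ is standard, so is every $f_A$.

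\begin{lemma}\label{lem:standard}
If $f$ is standard and $p\in C^+$, then $x\mapsto D_p(x)-p\circ T(x)$ is monotone on $K$.
\end{lemma}

\begin{proof}
Let $v\in D_p(x)$. Then
$$
 \la v-p\circ T(x),z-x\ra\le\la p,g(x,z)\ra,\quad\forall z\in K.
$$
In case (a) this is the definition of $D_p$. In case (b), test that definition at $x+s(z-x)$, use the convexity of $\la p,g(x,\cdot)\ra$, divide by $s$ and let $s\downarrow0$. Adding two such inequalities proves the claim.
\end{proof}

\begin{lemma}\label{lem:eb}
Let $f$ be standard, $\bar x\in\Sigma_\rho(f)$ and $0<\sigma<\rho$. There is $r>0$ such that, for every bounded continuous $A$,
$$
 \nu_{f_A}(x)\ge(\sigma-\|A\|_\infty)\|x-\bar x\|,\quad\forall x\in K\cap{\rm B}(\bar x,r).
$$
If $f$ is $C$-monotone, this holds for all $x\in K$.
\end{lemma}

\begin{proof}
Fix $q\in C^+$ of norm one. By Definition \ref{def:standard},
$$
 \la q,f(x,\bar x)+f(\bar x,x)\ra\le(\rho-\sigma)\|x-\bar x\|
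$$
for $x$ near $\bar x$, and for all $x$ in the monotone case. Sharpness gives $\la q,f(\bar x,x)\ra\ge\rho\|x-\bar x\|$. It remains to use $\nu_{f_A}(x)\ge-\la q,f_A(x,\bar x)\ra$.
\end{proof}

In a metric space, every open cover has a locally finite open refinement, and there is a base that is a countable union of discrete families \cite[Section 4.4]{Eng}. Here a family is discrete if each point has a neighbourhood meeting at most one member.

\begin{remark}\label{rem:sel}
The following familiar selection principle will be used. Let $Q(x)$ be convex subsets of a normed space, with $x$ ranging over a metric space. Suppose that each point has a neighbourhood on which the sets $Q(x)$ share an element. Gluing these elements by a locally finite, locally Lipschitz partition of unity gives a continuous selection of $Q$. Near each point it has the form $\sum_{j=1}^N\lambda_j(x)e_j$, with Lipschitz coefficients $0\le\lambda_j\le1$.
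\end{remark}

The next lemma permits local constructions to be carried out one after another without compactness. Its proof adapts a device of Milnor (see \cite{Pal}).

\begin{lemma}\label{lem:cover}
Given an open cover of a metric space $P$, there are Lipschitz functions $\chi_i:P\longrightarrow[0,1]$, indexed by a well-ordered set, such that:
\begin{itemize}
\item[(i)] the sets $U_i=\{\chi_i>0\}$ are nonempty and form a locally finite refinement of the cover;
\item[(ii)] the sets $\{\chi_i=1\}$ cover $P$;
\item[(iii)] each $U_i$ meets only finitely many $U_j$ with $j<i$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(W_j)_{j\in J}$ be a locally finite open refinement. Put $\beta_j=\min\{1,\dist(\cdot,P\setminus W_j)\}$ and $\beta=\max_j\beta_j>0$. Let $\xi:\R\longrightarrow[0,1]$ be Lipschitz, equal to $1$ on $[1,2]$ and to $0$ outside $(1/2,4)$. For finite nonempty $F\subseteq J$ and integers $k\ge0$, define the Lipschitz functions
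$$
 \gamma_F=\max\Big\{0,\ \min_{j\in F}\beta_j-\sup_{j\notin F}\beta_j\Big\},\qquad
 \chi_{F,k}=\min\{2^{\#F+k}\gamma_F,\ \xi(2^k\beta)\}.
$$
Discard those $\chi_{F,k}$ that vanish identically. One has $U_{F,k}\subseteq W_j$ for $j\in F$, and $\beta$ is locally bounded away from $0$. This gives (i).

Given $x$, arrange the positive numbers $\beta_j(x)$ in nonincreasing order, and let $F_l$ consist of the first $l$ indices. Then $\sum_l\gamma_{F_l}(x)=\beta(x)$, so $\gamma_{F_l}(x)\ge2^{-l}\beta(x)$ for some $l$. Choosing $k$ with $2^k\beta(x)\in[1,2]$ gives $\chi_{F_l,k}(x)=1$, which proves (ii).

If $U_{F,k}$ meets $U_{G,l}$, then one of $F,G$ contains the other and $|k-l|\le2$. So (iii) holds for any well-ordering along which $\#F$ is nondecreasing.
\end{proof}

\section{Stable solvability of strong vector equilibrium problems}\label{sec:3}

\subsection{Zero-dimensional solution sets for scalar problems}

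The first goal is to clear the solutions of an inclusion away from a level set of a function, by perturbing both slightly. The perturbations are first sought among convex functions on the bidual, and are made linear afterwards.

Until the end of Proposition \ref{pro:sep}, $P\subseteq\X$ is bounded and $M:P\rightrightarrows\X^*$ is monotone with bounded range. Let $P_0$ be the closure in $P$ of $\{x:\ M(x)\ne\varnothing\}$. Let $B_0$ be a closed ball of $\X^{**}$ containing $P$, with diameter $d>0$. For $x\in P_0$ and $w\in\X^{**}$, define
$$
 H(x,w)=\lim_{\delta\downarrow0}\ \sup\{\la v,w-x'\ra:\ (x',v)\in\gph M,\ \|x'-x\|<\delta\}.
$$
This function is finite, upper semicontinuous in $x$ and convex in $w$. It satisfies $H(x,w)\ge\la v,w-x\ra$ for $v\in M(x)$. Since $M$ is bounded and monotone,
\begin{equation}\label{eq:Hmon}
 H(x,x)=0,\qquad H(x,x')+H(x',x)\le0,\quad\forall x,x'\in P_0.
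\end{equation}

Let $\F$ be the convex cone of all functions $\X^{**}\longrightarrow\R$ that are convex, Lipschitz and weak${}^*$ lower semicontinuous. It contains $\X^*$. It also contains the distance from the convex hull of any nonempty finite set, because the sublevel sets of that function are weak${}^*$ compact. For $x\in P_0$ and $\phi\in\F$, let $s(x,\phi)$ be the least $s\ge0$ such that
\begin{equation}\label{eq:slope}
 \phi(x)-\phi(w)-H(x,w)\le s\|w-x\|,\quad\forall w\in\X^{**}.
\end{equation}
Clearly,
\begin{equation}\label{eq:slip}
 |s(x,\phi)-s(x,\psi)|\le\Lip(\phi-\psi).
\end{equation}
The following is a variant of the Debrunner--Flor lemma \cite{DebFlo}.

\begin{lemma}\label{lem:DF}
For each $\phi\in\F$ there is $w\in B_0$ such that $H(x,w)+\phi(w)-\phi(x)\le0$ for all $x\in P_0$.
\end{lemma}

\begin{proof}
Take finitely many $(x_i,v_i)\in\gph M$ and put $h_i(w)=\la v_i,w-x_i\ra+\phi(w)-\phi(x_i)$. Monotonicity gives $h_i(x_j)+h_j(x_i)\le0$. Thus $\sum_{i,j}\alpha_i\alpha_jh_i(x_j)\le0$ for every probability vector $\alpha$. By the minimax theorem for matrices, some probability vector $\beta$ satisfies $\sum_j\beta_jh_i(x_j)\le0$ for all $i$. By convexity, $h_i(\sum_j\beta_jx_j)\le0$ for all $i$.

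The weak${}^*$ compactness of $B_0$ now yields $w\in B_0$ with $\la v,w-x\ra+\phi(w)-\phi(x)\le0$ for all $(x,v)\in\gph M$. Taking upper limits in $x$ ends the proof.
\end{proof}

A mapping $x\mapsto\Phi_x\in\F$ will be called \emph{simple} on $U\subseteq P_0$ if $\Phi_x=\sum_{j=1}^N\lambda_j(x)\phi_j$ on $U$, with $\phi_j\in\F$ and bounded Lipschitz coefficients $\lambda_j\ge0$.

\begin{lemma}\label{lem:local}
Let $\varnothing\ne U\subseteq P_0$, let $\Phi$ be simple on $U$, let $\theta:U\longrightarrow\R$ be Lipschitz, and let $\eps>0$. There are a simple $\Phi'$ and a Lipschitz $\theta'$ on $U$ such that
\begin{gather}
 \Lip(\Phi'_x-\Phi_x)+|\theta'(x)-\theta(x)|\le\eps,\quad\forall x\in U,\label{eq:size}\\
 \inf_{x\in U}\big[s(x,\Phi'_x)+|\theta'(x)|\big]>0.\label{eq:margin}
\end{gather}
\end{lemma}

\begin{proof}
Write $\Phi_x=\sum_{j=1}^N\lambda_j(x)\phi_j$ with $0\le\lambda_j\le R$, and put $\lambda_0=\theta$. Let $\ell$ be a common Lipschitz constant of $\lambda_0,\dots,\lambda_N$. Choose $r>0$ with
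$$
 4\ell r\Big(1+\sum_{j=1}^N\Lip\phi_j\Big)\le\frac\eps3,\qquad\hbox{and set}\quad\eta=\frac{\eps r}{9d}.
$$

\emph{Step 1: confinement near a compact set.} For $\mu\in[0,R]^N$ let $\phi^\mu=\sum_{j=1}^N\mu_j\phi_j$. Apply Lemma \ref{lem:DF} to $\phi^\mu$, for $\mu$ in a sufficiently fine finite net of the cube. This gives a finite set $W\subseteq B_0$ such that, for each $\mu\in[0,R]^N$, some $w\in W$ satisfies
$$
 H(x,w)+\phi^\mu(w)-\phi^\mu(x)\le\eta d,\quad\forall x\in P_0.
$$
Let $L$ be the convex hull of $W$ and $\psi=\frac\eps3\dist(\cdot,L)$. Using this $w$ in \eqref{eq:slope}, one finds $\psi(x)\le\eta d+d\,s(x,\phi^\mu+\psi)$. Hence, for $x\in U$ and $\mu\in[0,R]^N$,
\begin{equation}\label{eq:conf}
 s(x,\phi^\mu+\psi)\le2\eta\ \Longrightarrow\ x\in V:=\{y\in U:\ \dist(y,L)\le r\}.
\end{equation}
If $V=\varnothing$, take $\Phi'=\Phi+\psi$ and $\theta'=\theta$. Assume from now on that $V\ne\varnothing$.

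\emph{Step 2: reduction to finitely many coordinates.} Let $w_{N+1},\dots,w_n$ be an $r$-net of $L$, and put $\phi_j=\|\cdot-w_j\|$ for $N<j\le n$. The mapping $\Pi=(\phi_1,\dots,\phi_n):U\longrightarrow\R^n$ is bounded. Each $y\in V$ has $\phi_j(y)\le2r$ for some $j>N$, and $\|x-y\|\le\phi_j(x)+\phi_j(y)$. Therefore
\begin{equation}\label{eq:Pi}
 \|x-y\|\le|\Pi x-\Pi y|+4r,\quad\forall x\in U,\ y\in V.
\end{equation}
For $0\le j\le N$ define
$$
 \tilde\lambda_j(q)=\inf_{y\in V}\big[\lambda_j(y)+\ell|q-\Pi y|\big]\quad(q\in\R^n),\qquad
 \lambda'_j=\min\{\lambda_j,\tilde\lambda_j\circ\Pi\}.
$$
These functions are Lipschitz. By \eqref{eq:Pi}, $0\le\lambda_j-\lambda'_j\le4\ell r$ on $U$. Moreover, $\lambda'_j=\tilde\lambda_j\circ\Pi$ on $V$, and $0\le\lambda'_j\le R$ for $j\ge1$. For $j>N$ put $\tilde\lambda_j=0$ and $\lambda'_j=0$.

Choose $\delta>0$ with $\delta(1+\sum_{j=1}^n\Lip\phi_j)\le\min\{\eps/3,\eta\}$. For $c=(c_0,\dots,c_n)\in(0,\delta)^{n+1}$, the pair
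$$
 \Phi'_x=\psi+\sum_{j=1}^n(\lambda'_j(x)+c_j)\phi_j,\qquad\theta'=\lambda'_0+c_0
$$
satisfies \eqref{eq:size}.

\emph{Step 3: choice of $c$.} Let $\Gamma$ be the set of all $(q,\mu)\in\R^n\times\R^n_+$ for which some sequence $(x_k)$ in $U$ satisfies
$$
 \Pi x_k\to q,\qquad s\Big(x_k,\psi+\sum_{j=1}^n\mu_j\phi_j\Big)\to0.
$$
Take $(q,\mu),(q',\mu')\in\Gamma$, with sequences $(x_k)$ and $(x'_k)$. Write \eqref{eq:slope} at $x_k$ with $w=x'_k$, and at $x'_k$ with $w=x_k$. Adding and using \eqref{eq:Hmon}, one gets $(\mu-\mu')\cdot(q-q')\le0$ in the limit. Hence
$$
 |q-q'|^2+|\mu-\mu'|^2\le|(q-\mu)-(q'-\mu')|^2.
$$
So, as in Minty's parametrization \cite{Min}, $\Gamma$ is a Lipschitz image of a subset of $\R^n$. Its image under the Lipschitz mapping
$$
 (q,\mu)\mapsto\big(-\tilde\lambda_0(q),\ \mu_1-\tilde\lambda_1(q),\dots,\mu_n-\tilde\lambda_n(q)\big)
$$
is then Lebesgue null in $\R^{n+1}$. Fix $c\in(0,\delta)^{n+1}$ outside this image.

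Suppose that \eqref{eq:margin} fails. Then there are $x_k\in U$ with $s(x_k,\Phi'_{x_k})\to0$, $\theta'(x_k)\to0$ and $\Pi x_k\to q$ for some $q$. By \eqref{eq:slip}, \eqref{eq:conf} and the choice of $\delta$, one has $x_k\in V$ for large $k$. Thus $\lambda'_j(x_k)\to\tilde\lambda_j(q)$ for all $j$. It follows that $c_0=-\tilde\lambda_0(q)$ and, by \eqref{eq:slip}, that $(q,\mu)\in\Gamma$ for $\mu_j=\tilde\lambda_j(q)+c_j$. This contradicts the choice of $c$.
\end{proof}

\begin{proposition}\label{pro:sep}
With $P$ and $M$ as above, let $t:P\longrightarrow\X^*$ and $\eps:P\longrightarrow(0,+\infty)$ be continuous, and let $\theta_0:P\longrightarrow\R$ be Lipschitz. There are continuous $b:P\longrightarrow\X^*$ and $\theta:P\longrightarrow\R$ such that $\|b(x)\|\le\eps(x)$ and $|\theta(x)-\theta_0(x)|\le\eps(x)$ on $P$, and
$$
 b(x)\notin M(x)+t(x)\quad\hbox{whenever}\quad\theta(x)=0.
$$
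\end{proposition}

\begin{proof}
One may assume $P_0\ne\varnothing$. Remark \ref{rem:sel} gives a locally simple $t_0:P_0\longrightarrow\X^*$ with $\|t_0(x)-t(x)\|<\eps(x)/4$. Cover $P_0$ by relatively open sets on which $t_0$ is simple and $\eps$ is bounded away from $0$. Let $\chi_i$ and $U_i$ be given by Lemma \ref{lem:cover} for this cover.

Starting from $(\Phi,\theta)=(t_0,\theta_0)$, the pair is modified by transfinite recursion. Step $i$ acts only on $U_i$ and produces two positive numbers $\eps_i,\eta_i$. Each point is affected by finitely many steps, so the current pair is defined at every stage.

At step $i$, choose $\eps_i>0$ with $\eps_i\le\frac18\inf_{U_i}\eps$ and
$$
 \eps_i\le\tfrac14\min\{\eps_j,\eta_j\}\quad\hbox{for all $j<i$ such that }U_j\cap U_i\ne\varnothing.
$$
Apply Lemma \ref{lem:local} on $U_i$ to the current pair, with tolerance $\eps_i$. Call the outcome $(\Phi^i,\theta^i)$, and let $\eta_i$ be the infimum in \eqref{eq:margin}. Extend $\theta^i$ and the coefficients of $\Phi^i$ to bounded Lipschitz functions on $P_0$, keeping the coefficients nonnegative. Then replace the current pair by
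$$
 (1-\chi_i)(\Phi,\theta)+\chi_i(\Phi^i,\theta^i).
$$
By Lemma \ref{lem:cover}(iii), only finitely many earlier steps have acted on $U_i$. So $\eps_i$ exists, and before step $i$ the mapping $\Phi$ is simple and $\theta$ is Lipschitz on $U_i$. The recursion is thus legitimate.

Let $(\Phi,\theta)$ now be the final pair. By local finiteness, $\Phi$ is locally simple and $\theta$ is continuous. Measure a change at $x$ by the left side of \eqref{eq:size}. The tolerances of the successive steps acting at $x$ decrease by a factor of at least $4$. So the total change at $x$ is at most $\eps(x)/6$, and
\begin{equation}\label{eq:close}
 \Lip(\Phi_x-t(x))\le\eps(x)/2,\qquad|\theta(x)-\theta_0(x)|\le\eps(x).
\end{equation}
If $\chi_i(x)=1$, the changes at $x$ after step $i$ total at most $\eta_i/3$. By \eqref{eq:slip} and Lemma \ref{lem:cover}(ii),
\begin{equation}\label{eq:pos}
 s(x,\Phi_x)+|\theta(x)|>0,\quad\forall x\in P_0.
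\end{equation}
Extend $\theta$ continuously to $P$, keeping its bound in \eqref{eq:close}, by applying Tietze's theorem to $(\theta-\theta_0)/\eps$.

It remains to pass to a linear perturbation. The set $E=\{x\in P_0:\ \theta(x)=0\}$ is closed in $P$. For $x\in E$, the set
$$
 \{w\in\X^{**}:\ H(x,w)+\Phi_x(w)-\Phi_x(x)<0\}
$$
is convex, is nonempty by \eqref{eq:pos}, and does not contain $x$. For fixed $w$, its defining expression is upper semicontinuous in $x$. Remark \ref{rem:sel} gives a continuous selection $w(\cdot)$ on $E$. Put $u(x)=w(x)-x\ne0$. For $x\in E$ and $v\in M(x)+t(x)$, \eqref{eq:close} yields
$$
 \la v,u(x)\ra\le H(x,w(x))+\la t(x),u(x)\ra<\tfrac12\eps(x)\|u(x)\|.
$$
Now impose on $b(x)\in\X^*$ the convex conditions
$$
 \|b(x)\|<\eps(x)\quad(x\in P),\qquad\la b(x),u(x)\ra>\tfrac12\eps(x)\|u(x)\|\quad(x\in E).
$$
Near a point outside $E$ they are met by $0$. Near a point of $E$ they are met by a constant functional, by the definition of the bidual norm and the continuity of $u$ and $\eps$. Remark \ref{rem:sel} provides the required $b$.
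\end{proof}

A metric space is here called \emph{zero-dimensional} if each of its open covers is refined by a cover made of pairwise disjoint open sets. The empty space qualifies.

\begin{theorem}[Zero-dimensional solution sets]\label{thm:zero}
Let $D:K\rightrightarrows\X^*$ have closed graph and be monotone up to a continuous term. For every $\eps>0$ there is a continuous $a:K\longrightarrow\X^*$, with $\|a\|_\infty\le\eps$, such that
$$
 S=\{x\in K:\ a(x)\in D(x)\}
$$
is closed and zero-dimensional.
\end{theorem}

\begin{proof}
One may assume $\eps\le1$ and replace $D(x)$ by $D(x)\cap\B^*$. Take a base $\bigcup_n\mathcal B_n$ of $K$, with each $\mathcal B_n$ discrete. Keep only its bounded members $P$ on which $D-t_P$ is monotone for some bounded continuous $t_P$. They still form a base. Put $d_P=\min\{1,\dist(\cdot,K\setminus P)\}$, and list all pairs of positive integers as $(n_l,k_l)$, $l\ge1$.

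Let $a_0=0$ and $\eps_1=\eps/2$. Suppose that continuous $a_{l-1}:K\longrightarrow\X^*$ and $\eps_l:K\longrightarrow(0,1]$ are given. On each $P\in\mathcal B_{n_l}$, apply Proposition \ref{pro:sep} with
$$
 M=D-t_P,\qquad t=t_P-a_{l-1},\qquad\theta_0=d_P-1/k_l
$$
and tolerance $\eps_ld_P/2$. This gives $b_{l,P}$ and $\theta_{l,P}$, with
\begin{equation}\label{eq:theta}
 \tfrac12d_P-1/k_l\le\theta_{l,P}\le\tfrac32d_P-1/k_l.
\end{equation}
The upper estimate shows that $\{\theta_{l,P}\ge0\}$ and $\{\theta_{l,P}=0\}$ are closed in $K$. Let $a_l=a_{l-1}+b_{l,P}$ on each such $P$, and $a_l=a_{l-1}$ elsewhere. Then $a_l$ is continuous, because $\mathcal B_{n_l}$ is discrete and $\|b_{l,P}\|\le d_P$.

The set $E_l=\bigcup_P\{\theta_{l,P}=0\}$ is closed, and $a_l(x)\notin D(x)$ on it. Hence
$$
 \delta_l(x)=\min\big\{1,\ \dist\big((x,a_l(x)),\ \gph D\cap(E_l\times\X^*)\big)\big\}
$$
is positive and continuous on $K$, the product being given the sum metric. Put $\eps_{l+1}=\frac14\min\{\eps_l,\delta_l\}$.

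The sequence $(a_l)$ converges uniformly to a continuous $a$, with $\|a\|_\infty\le\eps$ and $\|a(x)-a_l(x)\|<\delta_l(x)$. So the closed set $S$ misses every $E_l$. Each set $O_{l,P}=S\cap\{\theta_{l,P}>0\}$ is therefore open and closed in $S$. By the lower estimate in \eqref{eq:theta}, these sets form a base of $S$.

Given an open cover of $S$, keep those $O_{l,P}$ that lie in one of its members. For fixed $l$, their union $O_l$ is open and closed in $S$, by discreteness. The sets $O_{l,P}\setminus(O_1\cup\dots\cup O_{l-1})$ form the required refinement.
\end{proof}

\subsection{The distance to unsolvability}

\begin{theorem}[Only sharp solutions survive]\label{thm:main}
Consider a problem $\SVE$ satisfying {\rm(A1)}. Suppose that, for some linearly independent $p_1,p_2\in C^+$, the mapping $D_{p_1+p_2}$ is monotone up to a continuous term. (This is the case if $f$ is standard and {\rm(A2)} holds.)

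Then, for every $\rho>0$, there is a continuous $A:K\longrightarrow\Lin(\X,\Y)$ such that
$$
 \|A(x)\|<\rho,\quad\forall x\in K,\qquad\hbox{and}\qquad\Sol(f_A)=\Sigma_\rho(f).
$$
Consequently, formula \eqref{eq:rad} holds, and the problem is stably solvable if and only if it has a sharp solution.
\end{theorem}

\begin{proof}
The parenthetical statement is Lemma \ref{lem:standard}. Put $p=p_1+p_2$. Choose $e,y_0\in\Y$ with $\la p_1,e\ra=1$, $\la p_2,e\ra=-1$ and $\la p,y_0\ra=1$. Define
$$
 \kappa(x,\Lambda)=\inf_{z\in K\setminus\{x\}}\frac{\la p,f(x,z)+\Lambda(z-x)\ra}{\|z-x\|}.
$$
The function $\kappa(x,\cdot)$ is either identically $-\infty$, or finite, concave and Lipschitz. Since $\la p,e\ra=0$, it is unaffected by adding an operator $b\otimes e$. For $\delta\ge0$,
\begin{equation}\label{eq:kappa}
 \kappa(x,\Lambda)\ge\delta\iff-p\circ\Lambda+\delta\B^*\subseteq D_p(x).
\end{equation}
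Also, $\Lambda\in\A(x)$ implies $\kappa(x,\Lambda)\ge0$.

\emph{Step 1: two observations.} Let $x\ne x'$ belong to a set on which $D_p-t$ is monotone. Then
\begin{equation}\label{eq:iso}
 \kappa(x,\Lambda)\ge\delta>0,\ \ \kappa(x',\Lambda')\ge0\ \Longrightarrow\
 \delta\le\|t(x)-t(x')\|+\|p\|\,\|\Lambda-\Lambda'\|.
\end{equation}
Indeed, \eqref{eq:kappa} and monotonicity give
$$
 \la\delta b+p\circ(\Lambda'-\Lambda)+t(x')-t(x),\ x-x'\ra\ge0,\quad\forall b\in\B^*.
$$

Secondly, for $\delta>0$,
\begin{equation}\label{eq:kill}
 \kappa(x,\Lambda)<\delta\ \Longrightarrow\ \exists b\in\delta\B^*:\ \Lambda+b\otimes e\notin\A(x).
\end{equation}
To see this, take $z\ne x$ such that $y=f(x,z)+\Lambda(z-x)$ satisfies $\la p,y\ra<\delta\|z-x\|$. Then $\la p_i,y\ra<\delta\|z-x\|$ for some $i\in\{1,2\}$. Choose $b$ of norm $\delta$ with $\la b,z-x\ra\la p_i,e\ra=-\delta\|z-x\|$. The functional $p_i$ is negative at $y+\la b,z-x\ra e$, so this vector is not in $C$.

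\emph{Step 2: a first perturbation.} Apply Theorem \ref{thm:zero} to $D_p$, with $\eps\|y_0\|<\rho$, and put $A_0(x)=-a(x)\otimes y_0\in\Omega_\rho$. By \eqref{eq:kappa}, the closed zero-dimensional set of that theorem is
$$
 S=\{x\in K:\ \kappa(x,A_0(x))\ge0\}.
$$

\emph{Step 3: correction at a point.} Fix $x\in S$ and write $\Lambda=A_0(x)$. There is an operator $\Delta_x$, with $\Lambda+\Delta_x\in\Omega_\rho$, such that:
\begin{itemize}
\item[(a)] $\Lambda+\Delta_x\notin\A(x)$ if $x\notin\Sigma_\rho(f)$;
\item[(b)] either $x\notin\Sigma_\rho(f)$ and $p\circ\Delta_x=0$, or else $\min_{\tau\in[0,1]}\kappa(x,\Lambda+\tau\Delta_x)>0$.
\end{itemize}
If $x\in\Sigma_\rho(f)$, then $\kappa(x,\Lambda)\ge(\rho-\|\Lambda\|)\|p\|>0$, and $\Delta_x=0$ will do. Otherwise, Remark \ref{rem:A} gives $\Lambda_1\in\Omega_\rho\setminus\A(x)$. Take $\delta>0$ with $\max\{\|\Lambda\|,\|\Lambda_1\|\}+\delta\|e\|<\rho$. There are three cases.
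\begin{itemize}
\item If $\kappa(x,\Lambda)=0$, let $\Delta_x=b\otimes e$, with $b$ from \eqref{eq:kill}.
\item If $\kappa(x,\Lambda)>0$ and $\kappa(x,\Lambda_1)>0$, let $\Delta_x=\Lambda_1-\Lambda$.
\item If $\kappa(x,\Lambda)>0\ge\kappa(x,\Lambda_1)$, choose $\Lambda_2$ on the segment $[\Lambda,\Lambda_1]$ with $0<\kappa(x,\Lambda_2)<\delta$. Let $\Delta_x=\Lambda_2+b\otimes e-\Lambda$, with $b$ given by \eqref{eq:kill} for $\Lambda_2$.
\end{itemize}
In the last two cases $\kappa(x,\cdot)$ is positive at $\Lambda$ and at $\Lambda+\Delta_x$, so (b) follows by concavity.

\emph{Step 4: correction near a point.} Each $x\in S$ has an open neighbourhood $N_x$ in $K$ such that, for all $x'\in N_x$:
\begin{itemize}
\item[(c)] $A_0(x')+\Delta_x\in\Omega_\rho$;
\item[(d)] $\kappa(x',A_0(x')+\tau\Delta_x)<0$ for all $\tau\in[0,1]$, if $x'\notin S$;
\item[(e)] $A_0(x')+\Delta_x\notin\A(x')$, if $x'\notin\Sigma_\rho(f)$.
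\end{itemize}
Property (c) follows from continuity. Under the first alternative of (b), property (d) is the definition of $S$. Under the second, \eqref{eq:iso} gives the inequality in (d) for every $x'\ne x$ near $x$, uniformly in $\tau$. This also proves (e) when $x\in\Sigma_\rho(f)$. When $x\notin\Sigma_\rho(f)$, property (e) follows from (a) and the closedness of $\gph\A$.

\emph{Step 5: gluing.} Partition $S$ into relatively open sets $O_\alpha\subseteq N_{x_\alpha}$. The sets
$$
 V_\alpha=\{x\in N_{x_\alpha}:\ \dist(x,O_\alpha)<\dist(x,S\setminus O_\alpha)\}
$$
are open in $K$, are pairwise disjoint, and cover $S$. Let $\chi:K\longrightarrow[0,1]$ be continuous, equal to $1$ on $S$, and with closed support inside $\bigcup_\alpha V_\alpha$. Define
$$
 A=A_0+\chi\,\Delta_{x_\alpha}\ \hbox{ on }V_\alpha,\qquad A=A_0\ \hbox{ elsewhere}.
$$
Then $A$ is continuous, and it takes values in $\Omega_\rho$ by (c) and convexity. By (d), no point outside $S$ lies in $\Sol(f_A)$. By (e), no point of $S\setminus\Sigma_\rho(f)$ does. As $\Sigma_\rho(f)\subseteq\Sol(f_A)$, equality holds.

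Finally, $\Sigma_\rho(f)\ne\varnothing$ implies $\rad(f)\ge\rho$, while $\Sigma_\rho(f)=\varnothing$ has just been shown to imply $\rad(f)\le\rho$. This is \eqref{eq:rad}.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem \ref{thm:main}, $\rad(f)=0$ whenever $\inte C=\varnothing$, as for the positive cone of $L^2(0,1)$. For $f(x,z)=T(x)(z-x)$ on a convex set, the normal cone to $K$ at a sharp solution has nonempty interior. So, under (A2), no such problem with continuous $T$ is stably solvable on a Euclidean ball of dimension at least two.
\end{remark}

\begin{example}
(i) \emph{Assumption {\rm(A2)} is needed.} Let $K=[-1,1]$, $C=\R_+$ and $f(x,z)=x(z-x)$. The only solution, $0$, is not sharp. Yet every $f_A$ has a solution, by the intermediate value theorem.

(ii) \emph{The condition on $D_p$ cannot be dropped.} Let $\X=\Y=\R^2$ be Euclidean, $K=[-1,1]^2$, $C=\R^2_+$ and
$$
 f(x,z)=\big(x_1(z_1-x_1)+|z_2-x_2|,\ \ x_2(z_2-x_2)+|z_1-x_1|\big).
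$$
The only solution, $0$, is not sharp. If $\|A\|_\infty\le1$, Brouwer's theorem gives $x\in K$ with $x=-(A_{11}(x),A_{22}(x))$, and this $x$ lies in $\Sol(f_A)$. So $\rad(f)\ge1$.

(iii) \emph{Constant perturbations do not suffice.} Let $K=\X=\ell^2$, $C=\R^2_+$ and $f(x,z)=T(x)(z-x)$, where the two rows of $T(x)$ are $(x_1,x_3,\dots)$ and $(x_2,x_4,\dots)$. There is no sharp solution, so $\rad(f)=0$. However, $T$ is a linear isomorphism onto $\Lin(\ell^2,\R^2)$. The equation $T(x)+A(x)=0$ is thus solvable when $A$ has a small Lipschitz constant, by the contraction principle. It is also solvable when $A$ has relatively compact range, by Schauder's theorem.
\end{example}

\subsection{Enhanced solvability as a necessary condition}

Stable solvability says nothing about where the perturbed solutions lie. Nevertheless, it has the following consequence.

\begin{corollary}\label{cor:enh}
Let $f$ be standard, let {\rm(A1)} and {\rm(A2)} hold, and let $0<\sigma<\rad(f)$. There are $\bar x\in K$ and $r>0$ such that, for every continuous $A$ with $\|A\|_\infty<\sigma$, one has $\bar x\in\Sol(f_A)$ and
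$$
 \dist(x,\Sol(f_A))\le\|x-\bar x\|\le\frac{\nu_{f_A}(x)}{\sigma-\|A\|_\infty},\quad\forall x\in K\cap{\rm B}(\bar x,r).
$$
If $f$ is $C$-monotone, the estimate holds on the whole of $K$.
\end{corollary}

\begin{proof}
By \eqref{eq:rad}, there are $\rho>\sigma$ and $\bar x\in\Sigma_\rho(f)$. Apply Lemma \ref{lem:eb}.
\end{proof}

\begin{corollary}\label{cor:gen}
Let $f$ be standard, let {\rm(A1)} and {\rm(A2)} hold, and let $K$ be compact. Let $\mathcal G$ be the set of continuous $A$ for which all the solutions for $f_A$ are sharp. Then $\mathcal G$ is open and dense for the uniform norm. On $\mathcal G$, the set $\Sol(f_A)$ is finite and locally independent of $A$. If $A\in\mathcal G$ and $\Sol(f_A)\ne\varnothing$, there is $\tau>0$ such that
$$
 \dist(x,\Sol(f_A))\le\nu_{f_A}(x)/\tau,\quad\forall x\in K.
$$
\end{corollary}

\begin{proof}
Given $A$ and $\rho>0$, Theorem \ref{thm:main} applied to $f_A$ yields $A'$, with values in $\Omega_\rho$, such that $\Sol(f_{A+A'})=\Sigma_\rho(f_A)$. By Remark \ref{rem:A}, $A+A'\in\mathcal G$. This proves density.

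Let $A\in\mathcal G$. By Lemma \ref{lem:eb}, each solution $\bar x$ has an open neighbourhood on which $\nu_{f_{A+A'}}\ge c_{\bar x}\|\cdot-\bar x\|$, with $c_{\bar x}>0$, for all small $A'$. The closed set $\Sol(f_A)$ is thus discrete, hence finite. Its points remain sharp solutions for small $A'$.

The function $\nu_{f_A}$ is lower semicontinuous, being the supremum of $-\la q,f_A(\cdot,z)\ra$ over $z\in K$ and $q\in C^+\cap\B^*$. So it has a positive lower bound outside the above neighbourhoods. Since $\nu_{f_{A+A'}}\ge\nu_{f_A}-\|A'\|_\infty\diam K$, all the remaining assertions follow.
\end{proof}

Condition \eqref{eq:U} below is the differential condition of \cite[Corollary 3.8]{Ud23}, localized to a punctured neighbourhood of a solution. In that paper it is used to obtain metric $C$-increase.

\begin{corollary}[Necessity of the differential condition]\label{cor:conv}
Let {\rm(A1)} and {\rm(A2)} hold, let $K$ be convex, and let $f$ be ${\rm C}^1$ near $K\times K$. Let $\sigma^*$ be the supremum of those $\sigma>0$ for which there exist $\bar x\in\Sol(f)$ and $r>0$ with the following property. For each $x_0\ne\bar x$ in $K_r=K\cap{\rm B}(\bar x,r)$, some unit vector $u_0\in\cone(K_r-x_0)$ satisfies
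\begin{equation}\label{eq:U}
 {\rm D}_xf(x_0,z)u_0+\sigma\B\subseteq C,\quad\forall z\in K_r.
\end{equation}
Then $\rad(f)\le\sigma^*$. If each $f(x,\cdot)$ is $C$-convex on $K$, then $\rad(f)=\sigma^*$.
\end{corollary}

\begin{proof}
Let $T(x)={\rm D}_zf(x,x)$. Differentiating $f(x,x)=0$ along segments of $K$ gives ${\rm D}_xf(x,x)u=-T(x)u$ for $u\in\cone(K-x)$.

Let $0<\sigma<\rad(f)$. By \eqref{eq:rad}, there are $\rho>\sigma$ and $\bar x\in\Sigma_\rho(f)$. For $x_0\in K\setminus\{\bar x\}$ put $u_0=(\bar x-x_0)/\|\bar x-x_0\|$. In the definition of $\Sigma_\rho(f)$, let $z\to\bar x$ along $[\bar x,x_0]$. This gives
$$
 {\rm D}_xf(\bar x,\bar x)u_0+\rho\B=T(\bar x)(-u_0)+\rho\B\subseteq C.
$$
By continuity of ${\rm D}_xf$, condition \eqref{eq:U} holds for small $r$. Hence $\rad(f)\le\sigma^*$.

Conversely, let $\sigma$, $\bar x$ and $r$ be as in the definition of $\sigma^*$. Fix $\tau\in(0,\sigma)$ and a unit $q\in C^+$. Put $\ell(x)=\la q,T(\bar x)(x-\bar x)\ra$, which is nonnegative on $K$ because $\bar x$ is a solution. Condition \eqref{eq:U} with $z=x_0$ gives $\la q,T(x_0)u_0\ra\le-\sigma$. So there is $r'\in(0,r)$ such that
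\begin{equation}\label{eq:desc}
 \la q,T(\bar x)u_0\ra<-\tau\quad\hbox{whenever }x_0\in K,\ 0<\|x_0-\bar x\|<r'.
\end{equation}

Suppose that $\ell(z)<\tau\|z-\bar x\|$ for some $z\in K$. By homogeneity one may assume $\|z-\bar x\|<r'/2$. Ekeland's principle gives $x_0\in K$ that minimizes $\ell+\tau\|\cdot-x_0\|$ on $K$ and satisfies $\ell(x_0)+\tau\|x_0-z\|\le\ell(z)$. Then $\|x_0-z\|<\|z-\bar x\|$, so $0<\|x_0-\bar x\|<r'$. By \eqref{eq:desc}, a short move along $u_0$ contradicts minimality.

Thus $\ell(z)\ge\sigma\|z-\bar x\|$ on $K$. Under $C$-convexity, $\la q,f(\bar x,z)\ra\ge\ell(z)$. As $q$ is arbitrary, $\bar x\in\Sigma_\sigma(f)$ and $\rad(f)\ge\sigma$.
\end{proof}

\begin{example}
In \cite[Example 3.9]{Ud23}, one has $f(x,z)=z-x$ and $C=\R^2_+$, while $K$ is the sector of the Euclidean plane between the angles $\vartheta$ and $\pi/2-\vartheta$. The differential condition is verified there with $\sigma=\sin\vartheta$ for $0<\vartheta<\pi/4$. It is seen to fail at $\vartheta=0$, although an error bound still holds. The only solution, $0$, is sharp with modulus $\rho$ iff $\rho\le\sin\vartheta$. So $\rad(f)=\sin\vartheta$, and the condition fails exactly when arbitrarily small perturbations can make the problem unsolvable.
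\end{example}

\subsection{Constant perturbations in finite dimensions}

With sufficiently regular finite-dimensional data, a random constant perturbation already leaves only sharp solutions. The proof uses Minty's theorem \cite{Min}: if $M$ is maximal monotone on $\R^n$, then $M+sI$ is onto for $s>0$, and $J=(I+M)^{-1}$ is such that $2J-I$ is nonexpansive. The volume expansion below is in the spirit of the Steiner formulas of \cite{ColHug} (see also \cite{AlbAmb}). Lebesgue outer measure is written ${\rm vol}$.

\begin{theorem}\label{thm:sard}
Let $\X=\R^n$ and $\Y=\R^m$, with $m\ge2$, and let $C$ be pointed. Let $f$ be standard and satisfy {\rm(A1)}, with $T$ H\"older continuous of exponent $\alpha\in(1/m,1]$ on bounded subsets of $K$. Then, for almost every constant $\Lambda\in\Lin(\R^n,\R^m)$, all the solutions for $f_\Lambda$ are sharp. For all $n\ge1$ and $m\ge2$, the assertion is false with $\alpha=1/m$.
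\end{theorem}

\begin{proof}
Choose a basis $p_1,\dots,p_m$ of $\R^m$ in $C^+$, and identify $\Lambda$ with $(-p_i\circ\Lambda)_i\in(\R^n)^m$. Put $t_i=p_i\circ T$. Let $M_i$ be a maximal monotone extension of $D_{p_i}-t_i$, and let $J_i=(I+M_i)^{-1}$. Fix an integer $R\ge1$. For $E\subseteq K\cap R\B$ set
$$
 N(E)=\bigcup_{x\in E}\ \prod_{i=1}^m\big[t_i(x)+(M_i(x)\cap R\B)\big].
$$
Let $\pi_i$ be the image under $J_i$ of Lebesgue measure on
$$
 W_i=\{v:\ |J_iv|\le R+1,\ |v-J_iv|\le R+1\},
$$
and let $V$ be the countable set of atoms of $\pi=\sum_i\pi_i$.

If $x$ is a solution for $f_\Lambda$ that is not sharp, then $\Lambda$ lies on the boundary of the convex set $\A(x)$, which is a null set. Moreover, $\Lambda\in N(\{x\})$ for large $R$. So it suffices to prove that $N((K\cap R\B)\setminus V)$ is null for each $R$.

Let $\delta>0$, let $V_\delta$ be the finite set of atoms of $\pi$ with mass at least $\delta$, and let $E\subseteq(K\cap R\B)\setminus V_\delta$ be compact. Let $h$ be a H\"older constant of the $t_i$ on $K\cap R\B$. Below, $c$ denotes constants independent of $\delta$, $E$ and $r$. For small $r>0$, take a maximal $r$-separated set $\{x_l\}$ in $E$. For $s>0$ put
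$$
 W_{il}=\{v\in W_i:\ |J_iv-x_l|\le(h+2)r\},\qquad F_{is}(v)=v-J_iv+sJ_iv,
$$
and $G_{il}(s)={\rm vol}\,F_{is}(W_{il})$.

Take $s=r^{\alpha-1}$, $x\in E\cap{\rm B}(x_l,r)$ and $y\in M_i(x)\cap R\B$. There is $(x',y')\in\gph M_i$ with
$$
 y'+sx'=y+t_i(x)-t_i(x_l)+sx_l.
$$
Then $|(y'-y)+s(x'-x)|\le(h+1)r^\alpha$. Monotonicity gives $|y'-y|\le(h+1)r^\alpha$ and $|x'-x|\le(h+1)r$. So $x'+y'\in W_{il}$ for small $r$, and $y+t_i(x)\in F_{is}(W_{il})+t_i(x_l)-sx_l$. Therefore
\begin{equation}\label{eq:vol}
 {\rm vol}\,N(E)\le\sum_l\prod_iG_{il}(r^{\alpha-1})\le\sum_{i,l}G_{il}(r^{\alpha-1})^m.
\end{equation}

For every $s>0$, the mapping $F_{is}$ is Lipschitz and, by monotonicity, injective. The area formula gives
$$
 G_{il}(s)=\int_{W_{il}}|\det(I-J_i'(v)+sJ_i'(v))|\,dv.
$$
Each eigenvalue $\zeta$ of $J_i'(v)$ satisfies $|2\zeta-1|\le1$, that is, $|\zeta|^2\le{\rm Re}\,\zeta$. A real eigenvalue contributes the factor $1-\zeta+s\zeta$ to the determinant. A conjugate pair contributes
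$$
 |1-\zeta|^2+2s({\rm Re}\,\zeta-|\zeta|^2)+s^2|\zeta|^2.
$$
Hence $G_{il}(s)=\sum_{k=0}^nb_{ilk}s^k$, with all $b_{ilk}\ge0$.

At $s=1$ one has $\sum_kb_{ilk}=\pi_i({\rm B}(x_l,(h+2)r))$. These balls have bounded overlap, so $\sum_lb_{ilk}\le c$. By compactness of $E$, also $b_{il0}\le\delta$ for small $r$. At $s=1/r$, the set $F_{is}(W_{il})$ lies in a ball of radius $R+h+3$, so $b_{ilk}\le cr^k$. Inserting these bounds in \eqref{eq:vol} gives
$$
 {\rm vol}\,N(E)\le c\sum_{i,k}r^{(\alpha-1)km}\max_lb_{ilk}^{\,m-1}
 \le c\Big(\delta^{m-1}+\sum_{k=1}^nr^{k(m\alpha-1)}\Big).
$$
Let $r\downarrow0$, then exhaust $(K\cap R\B)\setminus V_\delta$ by increasing compact sets, and finally let $\delta\downarrow0$. This proves the first assertion.

For the second, there is a $1/m$-H\"older surjection $\R\longrightarrow[-1,1]^m$ \cite{Mil}. A product of $n$ copies is a $1/m$-H\"older mapping $T$ from $\R^n$ onto the cube $[-1,1]^{m\times n}$. Take $K=\R^n$ and $f(x,z)=T(x)(z-x)$. For each $\Lambda$ in the cube, some $x$ satisfies $T(x)+\Lambda=0$. This $x$ is a solution for $f_\Lambda$, and it is not sharp.
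\end{proof}

\section{Conclusions}\label{sec:4}

For standard bifunctions satisfying (A1) and (A2), any existence criterion whose hypotheses withstand the small perturbations considered here must produce a sharp solution, whatever its method of proof. With that solution comes a local error bound. For ${\rm C}^1$ bifunctions that are $C$-convex in $z$ on a convex set, the differential condition of \cite{Ud23}, once localized, describes the stably solvable problems exactly.

Two questions are left open. The first is whether Theorem \ref{thm:main} remains true if its structural condition is replaced by the requirement that $\dist(f(x,z)+f(z,x),-C)=o(\|z-x\|)$ as $x,z\to x_0$, for every $x_0\in K$. The second is what replaces \eqref{eq:rad} when the set $K$ is perturbed as well.

\end{document}
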